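\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\PQD}{\mathrm{PQD}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\up}{\overline{\phi}}
\newcommand{\lo}{\underline{\phi}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}

\begin{document}
\title{Max-Min Policy Learning under Rank Similarity:\\ Sharp Welfare Gains and a Regret Lower Bound}
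\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Xu, Zheng and Zhou (2025) derive the worst-case welfare of a binary treatment policy under the marginal sensitivity model. A deterministic policy maximizes their criterion, and the best policy in a VC class can be learned at the root-$n$ rate. This paper asks how far their guarantee can be raised by further assumptions that leave their bounds on conditional average treatment effects attainable. We consider outcomes with positive densities on an interval. We give a ceiling on the gain from any such assumption, and show that rank similarity attains it when outcomes are uniform. For general outcomes, the sharp worst-case welfare under rank similarity is given by a bivariate isotonic regression. It exceeds the original bound for every nondeterministic policy, and the optimal policy must randomize wherever the effect could have either sign. The improvement has a statistical cost. With uniform outcomes, $d$ uniform covariates and a $\beta$-H\"older propensity score, the minimax regret against any fixed VC class containing the constant lotteries is $n^{-\beta/(2\beta+d)}$ up to a logarithmic factor. The original criterion keeps its root-$n$ rate on the same model.

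\medskip
\noindent\textit{JEL codes}: C14, C21, C44

\noindent\textit{Keywords}: Partial Identification, Rank Similarity, Randomized Policy, Sensitivity Analysis
\end{abstract}

\section{Introduction}

An agency that assigns job training using past enrollment records has to worry that participants and nonparticipants differed in ways it cannot see. Sensitivity analysis offers a remedy: bound the strength of hidden selection, and choose the policy that performs best in the worst case. Jin, Xu, Zheng and Zhou (2025), henceforth JXZZ, carry this out for the marginal sensitivity model (MSM) of Tan (2006). They show that one distribution minimizes the mean outcomes under treatment and under control simultaneously. Worst-case welfare is therefore affine in the policy, and a deterministic rule solves the max-min welfare (MMW) problem. Doubly robust scores then give regret of order $\sqrt{\VC(\Pi)/n}$ over a policy class $\Pi$.

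Their bound is sharp in their model, but the distribution that attains it is unusual. In it, every worker has high earnings under exactly one of the two treatments (Remark \ref{rem:corner}). Confounders such as ability or motivation are commonly thought to raise earnings both with and without training. The confounder in the simulation design of JXZZ acts in this way too.

It is natural to ask how much of the welfare guarantee is lost to this worst case, and what it would cost to recover it. To separate the question from the choice of the sensitivity parameter, we only admit assumptions under which the MSM bounds on the conditional average treatment effect (CATE) remain attainable. The leading example is rank similarity, which says that selection into treatment is related in the same way to a person's rank under either treatment.

\subsection{Main Contributions}

Throughout, the treatment is binary, the sensitivity parameter satisfies $\Lambda>1$, and outcomes have finite means and positive conditional densities on an interval (Assumption \ref{ass:reg}).

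Section \ref{sec:sharp} gives the sharp worst-case welfare under the MSM and rank similarity. At each covariate value, one isotonic regression on a parallelogram determines the guarantee for all treatment probabilities at once (Theorem \ref{thm:sharp}). The bound of JXZZ remains sharp for deterministic policies and for no others. Where the CATE bounds satisfy $\tau^-<0<\tau^+$, every optimal treatment probability lies strictly between zero and one. It is a quantile of the isotonic regression at level $\tau^+/(\tau^+-\tau^-)$ (Theorem \ref{thm:policy}).

Section \ref{sec:limits} measures the improvement. Theorem \ref{thm:ceiling} gives a ceiling that no admissible assumption can exceed, and rank similarity reaches it for uniform outcomes. Theorem \ref{thm:share} compares the gain with the \emph{confounding penalty}, the gap between a policy's value under unconfoundedness and the JXZZ bound. Positive quadrant dependence of the potential outcomes removes at most half of the penalty. If the two observed outcome distributions differ only in location and scale, rank similarity leaves at most a fraction $(1-\Lambda^{-1})/2$ of it at an explicit lottery. Both constants are best possible. We also characterize when the penalty vanishes. With shifted exponential outcomes of equal scale and unequal means, a single lottery is guaranteed to beat the status quo for every $\Lambda$ (Example \ref{ex:exp}).

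Section \ref{sec:regret} shows that the regret bound of JXZZ does not extend to the improved criterion. Take uniform covariates in $[0,1]^d$, uniform outcomes and a $\beta$-H\"older propensity score. Against any class containing the constant lotteries, every learning rule has worst-case regret at least of order $n^{-\beta/(2\beta+d)}(\log n)^{-3/2}$ (Theorem \ref{thm:lower}). For a fixed VC class, a plug-in rule matches this up to the logarithm.

\subsection{Related Literature}

The regret framework comes from Kitagawa and Tetenov (2018) and Athey and Wager (2021), and Kallus and Zhou (2021) study it under the MSM. The sharp bounds for a single arm and for treatment effects are due to Dorn and Guo (2023) and Dorn, Guo and Kallus (2025). The closest works are JXZZ and Hess et al.\ (2026). Both evaluate a policy by averaging the bounds for the individual arms, and neither restricts the dependence between potential outcomes. Zhang, Xu and Tan (2025) tighten the MSM by limiting the confounder's effect on outcome distributions, which also narrows the treatment effect bounds.

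Masten, Poirier and Ren (2025) study the joint identified set of the two outcome distributions. When the odds bound is imposed on one potential outcome at a time, they show that the extreme distributions are compatible with any copulas specified within the treatment groups. Rank similarity has more force because it ties the two groups together. Masten and Poirier (2020) relax both unconfoundedness and rank invariance to study the distribution of treatment effects. Qi and Xiong (2026) find nonrectangular identified sets for two means when binary outcomes from several environments are combined. The role of such sets in treatment choice goes back at least to Manski (2009), who notes that the max-min rule takes a simple deterministic form when both lower bounds are jointly feasible. To our knowledge, the sharp welfare criterion under the MSM and rank similarity has not been derived before.

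The dependence assumptions are standard; see Heckman, Smith and Clements (1997), Chernozhukov and Hansen (2005), and Frandsen and Lefgren (2021). Carrying a probability-probability plot from one outcome to another, as in Lemma \ref{lem:path}, is familiar from Athey and Imbens (2006). The level-set property of isotonic regression is classical (Brunk, 1965; Robertson, Wright and Dykstra, 1988). Our regret lower bound adapts the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

\section{Problem Statement and Preliminaries}

We observe $n$ independent draws of $(X,Y,A)\sim P$, where $X\in\mathcal X\subseteq\mathbb R^d$, $A\in\{0,1\}$ and $Y=Y(A)$. Let $e(x)=\Prb(A=1\mid X=x)$. Write $F_a$, $q_a$ and $m_a$ for the distribution function, quantile function and mean of $Y$ given $X=x$ and $A=a$. We drop $x$ from the notation when it is fixed.

\begin{assumption}\label{ass:reg}
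For all $x$ and $a$, we have $0<e(x)<1$, and $F_a$ has a density $f_a$ that is positive on an open interval and zero elsewhere. The interval may be unbounded. The function $x\mapsto\E[\,|Y|\mid X=x,A=a]$ is finite and integrable with respect to the law of $X$.
\end{assumption}

It follows that $q_a$ is locally absolutely continuous on $(0,1)$, with $q_a'=1/f_a(q_a)>0$.

\subsection{The Marginal Sensitivity Model}

Fix $\Lambda>1$ and put $\delta=(\Lambda-1)/(\Lambda+1)$. As in JXZZ, $\cP(\Lambda)$ consists of the laws $Q$ of $(X,Y(1),Y(0),A,U)$ that reproduce $P$, make $(Y(1),Y(0))$ independent of $A$ given $(X,U)$, and satisfy
\[
\Lambda^{-1}\le \frac{Q(A=1\mid X,U)}{Q(A=0\mid X,U)}\cdot\frac{1-e(X)}{e(X)}\le\Lambda .
\]
Let $\mu_a^-(x)$ and $\mu_a^+(x)$ be the sharp bounds on $\E_Q[Y(a)\mid X=x]$ over $\cP(\Lambda)$. The sharp CATE bounds are $\tau^\pm=\mu_1^\pm-\mu_0^\mp$. Define the widths $w_a=\mu_a^+-\mu_a^-$ and $w=w_0+w_1=\tau^+-\tau^-$.

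A policy is a measurable map $\pi:\mathcal X\to[0,1]$. Its worst-case welfare over a submodel $\cQ\subseteq\cP(\Lambda)$ is
\[
W_\cQ(\pi)=\inf_{Q\in\cQ}\E_Q\big[\pi(X)Y(1)+(1-\pi(X))Y(0)\big].
\]
For a treatment probability $p\in[0,1]$, which we also call a lottery, let
\[
\Vlo_x(p)=p\mu_1^-+(1-p)\mu_0^-,\qquad \Vup_x(p)=pm_1+(1-p)m_0 .
\]
Theorem 3.1 of JXZZ states that worst-case welfare over all of $\cP(\Lambda)$ is $W_\Lambda(\pi)=\E[\Vlo_X(\pi(X))]$. Welfare under unconfoundedness is $W_1(\pi)=\E[\Vup_X(\pi(X))]$. The confounding penalty is $W_1(\pi)-W_\Lambda(\pi)$.

\subsection{Submodels That Preserve the CATE Bounds}

\begin{definition}\label{def:preserve}
A submodel $\cQ\subseteq\cP(\Lambda)$ is \emph{CATE-preserving} if, for every Borel set $B\subseteq\mathcal X$, it contains a law whose CATE is almost surely $\tau^+$ on $B$ and $\tau^-$ off $B$.
\end{definition}

Such a submodel does not change the worst-case welfare difference between any two policies $\pi$ and $\pi'$, as one sees by taking $B=\{\pi<\pi'\}$. The max-min improvement and minimax regret criteria of JXZZ are therefore unaffected. Among their criteria, only MMW can change.

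Let $R_a=F_{Y(a)\mid X}(Y(a)\mid X)$ be the conditional rank of $Y(a)$ under $Q$. The law $Q$ is \emph{rank invariant} if $R_1=R_0$. It is \emph{rank similar} if $R_1$ and $R_0$ have the same distribution given $(X,A)$, which lets individual ranks differ across treatments. It is \emph{positively quadrant dependent} if, for all $y_1$ and $y_0$,
\[
Q(Y(1)\le y_1,Y(0)\le y_0\mid X)\ge Q(Y(1)\le y_1\mid X)\,Q(Y(0)\le y_0\mid X).
\]
Rank invariance implies each of the other two properties. We write $W_\RS$ and $W_\PQD$ for worst-case welfare over the rank similar and the positively quadrant dependent members of $\cP(\Lambda)$.

\section{Identification}

\subsection{Worst-Case Welfare under Rank Similarity}\label{sec:sharp}

Fix $x$, and put $S=F_1(Y(1))$ and $T=F_0(Y(0))$. The data imply that $S$ is uniform among the treated and $T$ is uniform among the untreated. The unknown objects are
\[
\phi(s)=Q(S\le s\mid X=x,A=0),\qquad \psi(t)=Q(T\le t\mid X=x,A=1).
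\]
Let $\Phi$ be the set of increasing bijections of $[0,1]$ whose difference quotients lie in $[\Lambda^{-1},\Lambda]$. It is closed under inversion. Its largest element is $\up(s)=\min\{\Lambda s,\,1-(1-s)/\Lambda\}$, and its smallest is $\lo=\up^{\,-1}$.

\begin{lemma}\label{lem:path}
Suppose Assumption \ref{ass:reg} holds.
\begin{enumerate}
\item[(1)] For every $Q\in\cP(\Lambda)$ and almost every $x$, we have $\phi,\psi\in\Phi$, and the conditional means of $Y(1)$ and $Y(0)$ are
\begin{equation}\label{eq:means}
\begin{aligned}
\mu_1(\phi)&=\int_0^1 q_1\,\{e+(1-e)\phi'\}\,ds=m_1-(1-e)\int_0^1(\phi(s)-s)\,q_1'(s)\,ds,\\
\mu_0(\psi)&=\int_0^1 q_0\,\{1-e+e\psi'\}\,dt=m_0-e\int_0^1(\psi(t)-t)\,q_0'(t)\,dt.
\end{aligned}
\end{equation}
If $Q$ is rank similar, then $\psi=\phi^{-1}$.
\item[(2)] Every measurable map $x\mapsto\phi_x\in\Phi$ arises, with $\psi_x=\phi_x^{-1}$, from a rank invariant $Q\in\cP(\Lambda)$.
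\end{enumerate}
\end{lemma}

In particular $\mu_a^-=\mu_a(\up)$ and $\mu_a^+=\mu_a(\lo)$. Under rank invariance, the choice $\phi=\up$ gives the CATE $\tau^-$, and $\phi=\lo$ gives $\tau^+$. Hence all three dependence assumptions are CATE-preserving.

\begin{remark}\label{rem:corner}
A law that attains $\mu_1^-$ and $\mu_0^-$ together must have $\phi=\psi=\up$. Let $r=1/(1+\Lambda)$. The likelihood ratio of $(S,T)$, untreated to treated, lies in $[\Lambda^{-1},\Lambda]$. To produce these $\phi$ and $\psi$, it must equal $\Lambda$ on $\{S<r\}$ and on $\{T>r\}$, and $\Lambda^{-1}$ on their complements. Thus $S<r$ if and only if $T>r$, almost surely. Each individual is above the threshold under exactly one treatment.
\end{remark}

By Lemma \ref{lem:path}, the worst-case value of the lottery $p$ under rank similarity is
\begin{equation}\label{eq:V}
V_x(p)=\inf_{\phi\in\Phi}\big\{p\,\mu_1(\phi)+(1-p)\,\mu_0(\phi^{-1})\big\}.
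\end{equation}
The objective need not be convex in $\phi$, yet the problem can be solved for all $p$ at once. Consider the parallelogram
\[
\cK=\{(s,t)\in(0,1)^2:\lo(s)<t<\up(s)\},
\]
which has area $\delta$. In the coordinates $(t-\Lambda s,\ t-s/\Lambda)$ it is an open rectangle. Call a function on $\cK$ \emph{isotonic} if it is nondecreasing in both of these coordinates. Define measures on $\cK$ by
\[
\nu_1(ds,dt)=(1-e)\,q_1'(s)\,ds\,dt,\qquad \nu_0(ds,dt)=e\,q_0'(t)\,ds\,dt,\qquad \nu=\nu_0+\nu_1 .
\]
By \eqref{eq:means}, $\nu_a(\cK)=w_a$. Let
\[
h(s,t)=\frac{d\nu_0}{d\nu}(s,t)=\frac{e\,f_1(q_1(s))}{e\,f_1(q_1(s))+(1-e)\,f_0(q_0(t))},
\]
and let $h^*$ be the isotonic function closest to $h$ in $L^2(\nu)$. Finally, let $H_x$ be a random variable distributed as $h^*$ under the probability measure $\nu/w$. All of these objects are determined by $P$ and $\Lambda$.

\begin{theorem}\label{thm:sharp}
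Under Assumption \ref{ass:reg}, $W_\RS(\pi)=\E[V_X(\pi(X))]$ for every policy $\pi$, where
\begin{equation}\label{eq:main}
V_x(p)=\Vlo_x(p)+w(x)\,\E\big[\min\{p(1-H_x),\,(1-p)H_x\}\big].
\end{equation}
Rank invariance gives the same worst-case welfare. Moreover, $0<H_x<1$ almost surely, so $W_\RS(\pi)=W_\Lambda(\pi)$ if and only if $\pi(X)\in\{0,1\}$ almost surely.
\end{theorem}

A first-best policy maximizes $W_\RS$ over all policies, that is, it maximizes $V_x$ for almost every $x$.

\begin{theorem}\label{thm:policy}
Suppose Assumption \ref{ass:reg} holds. If $\tau^-(x)\ge0$ then $p=1$ maximizes $V_x$, and if $\tau^+(x)\le0$ then $p=0$ does. If $\tau^-(x)<0<\tau^+(x)$, the maximizers are exactly the $p$ such that
\[
\Prb(H_x<p)\le\frac{\tau^+(x)}{\tau^+(x)-\tau^-(x)}\le\Prb(H_x\le p),
\]
and they all lie in $(0,1)$. If this last case has positive probability, then
\[
\sup_\pi W_\RS(\pi)>\sup_{\pi\text{ deterministic}}W_\RS(\pi)=\sup_\pi W_\Lambda(\pi).
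\]
\end{theorem}

\begin{remark}
The ratio $\tau^+/(\tau^+-\tau^-)$ is the minimax regret treatment probability (Manski, 2009; JXZZ, Appendix B). In the unrestricted MSM, minimax regret randomizes under ambiguity and MMW need not. Under rank similarity both must randomize on the same set of covariate values, and the minimax regret probability serves as the quantile level of the MMW rule.
\end{remark}

\subsection{Limits to Improvement}\label{sec:limits}

We first bound the gain in absolute terms.

\begin{theorem}\label{thm:ceiling}
Suppose Assumption \ref{ass:reg} holds, and let $\pi$ be any policy.
\begin{enumerate}
\item[(1)] Every CATE-preserving submodel $\cQ$ satisfies
\begin{equation}\label{eq:ceiling}
W_\cQ(\pi)-W_\Lambda(\pi)\le\E\big[\min\{\pi w_1,(1-\pi)w_0\}\big]\le\E\Big[\frac{w_0w_1}{w_0+w_1}\Big].
\end{equation}
\item[(2)] If $f_a(\cdot\mid x)\le M_a(x)$ for $a\in\{0,1\}$, then
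\[
W_\RS(\pi)-W_\Lambda(\pi)\ge\delta\,\E\Big[\min\Big\{\frac{\pi(1-e)}{M_1},\frac{(1-\pi)e}{M_0}\Big\}\Big].
\]
\item[(3)] If each $F_a(\cdot\mid x)$ is uniform on an interval, rank similarity attains the first bound in \eqref{eq:ceiling} for every $\pi$, and the second at $\pi=w_0/w$.
\end{enumerate}
\end{theorem}

JXZZ assume bounded densities for estimation. Part (2) turns the same condition into a floor on what their criterion gives up under rank similarity.

We next express the gain as a share of the confounding penalty. Say that the arms have a \emph{common shape} at $x$ if $q_a=c_a+\sigma_aq$ for one quantile function $q$, constants $c_a$ and scales $\sigma_a>0$. In that case define
\[
p^\circ=\frac{e\sigma_0}{e\sigma_0+(1-e)\sigma_1}.
\]
With equal scales, $p^\circ$ is the nominal propensity score.

\begin{theorem}\label{thm:share}
Suppose Assumption \ref{ass:reg} holds.
\begin{enumerate}
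\item[(1)] For every policy $\pi$,
\[
W_\PQD(\pi)-W_\Lambda(\pi)\le\tfrac12\big\{W_1(\pi)-W_\Lambda(\pi)\big\}.
\]
\item[(2)] If the arms have a common shape at $x$, then
\[
\Vup_x(p^\circ)-V_x(p^\circ)\le\tfrac12(1-\Lambda^{-1})\big\{\Vup_x(p^\circ)-\Vlo_x(p^\circ)\big\}.
\]
\item[(3)] We have $V_x(p)=\Vup_x(p)$ if and only if the arms have a common shape at $x$, the function $q$ is convex, and $p=p^\circ$.
\end{enumerate}
For each $\Lambda>1$, neither constant in (1) and (2) can be reduced.
\end{theorem}

Convexity of $q$ means that the density is nonincreasing on its support, as for uniform, exponential and Pareto outcomes. The condition in part (3) does not involve $\Lambda$. When it holds, rank similar confounding of any strength cannot push the welfare of $p^\circ$ below its value under unconfoundedness.

\subsection{Two Examples}

\begin{example}[Uniform Outcomes]\label{ex:unif}
Let $F_a$ be uniform on an interval of length $\sigma_a$. Then $w_1=\delta(1-e)\sigma_1$, $w_0=\delta e\sigma_0$ and $m_a-\mu_a^-=w_a/2$. Theorem \ref{thm:ceiling}(3) gives
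\begin{equation}\label{eq:unif}
V_x(p)=\Vup_x(p)-\frac\delta2\,\big|p(1-e)\sigma_1-(1-p)e\sigma_0\big|.
\end{equation}
Take both intervals to be $[0,1]$, with $e=1/2$ and $\Lambda=3$. The JXZZ criterion assigns $3/8$ to every policy. Under rank similarity, a fair coin guarantees $1/2$, while every deterministic policy still guarantees $3/8$.
\end{example}

\begin{example}[Exponential Outcomes]\label{ex:exp}
Let $q_a(s)=m_a-\sigma-\sigma\log(1-s)$. In the rank invariant laws of Lemma \ref{lem:path}(2), the common rank $R=eS+(1-e)T$ is uniform. For $0<p<1$, concavity of the logarithm gives
\[
p\log\frac{e(1-S)}{p}+(1-p)\log\frac{(1-e)(1-T)}{1-p}\le\log(1-R).
\]
Taking expectations and using $\E\log(1-R)=-1$, we obtain for every $\Lambda$
\[
V_x(p)\ge pm_1+(1-p)m_0-\sigma\,\mathrm{KL}(p\,\|\,e),
\]
where $\mathrm{KL}$ is the divergence between Bernoulli distributions. The right side is maximized by multiplying the observed treatment odds by $\exp\{(m_1-m_0)/\sigma\}$, an incremental intervention in the sense of Kennedy (2019). This lottery guarantees at least
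\[
\sigma\log\big\{e\exp(m_1/\sigma)+(1-e)\exp(m_0/\sigma)\big\},
\]
which exceeds the status quo $\E[Y\mid X=x]$ whenever $m_1\ne m_0$.

By contrast, $\mu_1^-\to m_1-(1-e)\sigma$ and $\mu_0^-\to m_0-e\sigma$ as $\Lambda\to\infty$. If $0<|m_1-m_0|<\sigma$ and $\Lambda$ is large, the JXZZ criterion therefore rates every lottery below the status quo, and their Theorem A.1 recommends self-selection.
\end{example}

\section{Algorithm and Limits on Performance}\label{sec:regret}

For a policy class $\Pi$, define $\Reg_\RS(\pi)=\sup_{\pi'\in\Pi}W_\RS(\pi')-W_\RS(\pi)$. If $\Pi$ contains only deterministic policies, then $W_\RS=W_\Lambda$ on $\Pi$ and the results of JXZZ apply unchanged. The gains of Section 3 require lotteries, so we now allow them.

\subsection{Algorithm}

Suppose $Y\in[0,1]$, and split the sample into two folds. From each fold, construct $[0,1]$-valued estimators $\widehat e$, $\widehat q_0$ and $\widehat q_1$. For observation $i$, let $\widehat V_i$ be the function \eqref{eq:V} computed at $X_i$ from the estimators of the other fold, using the first expressions in \eqref{eq:means}. When the estimates satisfy Assumption \ref{ass:reg}, this takes one isotonic regression. Return
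\[
\widehat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \frac1n\sum_{i=1}^n\widehat V_i(\pi(X_i)).
\]
As usual, we assume that suprema over $\Pi$ are measurable and that a measurable maximizer exists. Let $r_n$ be the larger, over the two folds, of
\[
\E\Big[|\widehat e(X)-e(X)|+\Lambda\max_{a}\int_0^1|\widehat q_a(s\mid X)-q_a(s\mid X)|\,ds\Big],
\]
where $X$ is a fresh draw.

\begin{proposition}\label{prop:upper}
Suppose Assumption \ref{ass:reg} holds, $Y\in[0,1]$, and $\Pi$ is a VC-subgraph class with $\VC(\Pi)\ge1$. Then, for a universal constant $C$,
\[
\E[\Reg_\RS(\widehat\pi)]\le 2r_n+C\sqrt{\VC(\Pi)/n}.
\]
\end{proposition}

\subsection{A Minimax Lower Bound}

Nuisance errors enter Proposition \ref{prop:upper} at first order. For $W_\Lambda$, JXZZ remove such terms with doubly robust scores. The next result shows that no method can do so in general for $W_\RS$.

For $\beta>0$, let $\mathcal M_\beta$ be the set of laws $P$ with the following properties. The covariate $X$ is uniform on $[0,1]^d$. The outcome $Y$ is uniform on $[0,1]$ and independent of $(X,A)$. The propensity score takes values in $[1/4,3/4]$, and $e-1/2$ lies in the unit H\"older ball of order $\beta$. By \eqref{eq:unif}, on this model
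\begin{equation}\label{eq:two}
\begin{aligned}
W_\RS(\pi)&=\frac12-\frac\delta2\,\E|\pi(X)-e(X)|,\\
W_\Lambda(\pi)&=\frac12-\frac\delta2\,\E\big[\pi(X)(1-A)+(1-\pi(X))A\big].
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:lower}
There are $c>0$ and $n_0$, depending only on $\beta$ and $d$, with the following property. Let $n\ge n_0$, and let $\Pi$ be any class that contains all constant policies. Then every learning rule $\widetilde\pi$, including randomized rules and rules whose output lies outside $\Pi$, satisfies
\[
\sup_{P\in\mathcal M_\beta}\E_P[\Reg_\RS(\widetilde\pi)]\ge c\,\frac{\Lambda-1}{\Lambda+1}\;n^{-\beta/(2\beta+d)}(\log n)^{-3/2}.
\]
\end{theorem}

On $\mathcal M_\beta$ the quantile functions are known. The standard projection estimator of $e$ on piecewise polynomials over $J^d$ cubes has mean integrated squared error $O(J^{-2\beta}+J^d/n)$, so one can achieve $r_n=O(n^{-\beta/(2\beta+d)})$. For a fixed VC class containing the constants, Proposition \ref{prop:upper} and Theorem \ref{thm:lower} thus determine the minimax regret up to a factor $(\log n)^{3/2}$.

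\begin{remark}
The second line of \eqref{eq:two} is the mean of an observed quantity, so $W_\Lambda$ can be learned on $\mathcal M_\beta$ with regret $O(\sqrt{\VC(\Pi)/n})$ for every $\beta$. For $W_\RS$, the root-$n$ rate fails for every $\beta$. It fails in particular for $\beta>d/2$, when the only unknown nuisance function can be estimated at the $o(n^{-1/4})$ rate that JXZZ require. The lower bound also applies to any other submodel that attains the first bound in \eqref{eq:ceiling} for all policies on $\mathcal M_\beta$, since that submodel has the same criterion.
\end{remark}

\section{Concluding Remarks}

In the MSM, the MMW criterion is affine because both arms can be at their worst together. Rank similarity excludes that case while leaving the CATE bounds intact. The guarantee then rises for every nondeterministic policy, and for uniform outcomes it rises as far as any CATE-preserving assumption allows. The optimal policy becomes a lottery wherever the effect could have either sign. Learning the best lottery can be nearly as hard as estimating the propensity score.

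Rank similarity is a substantive assumption, and it is doubtful when people select on their own gains from treatment. The bound of JXZZ remains the appropriate one there. We have not treated outcomes with atoms or multi-valued treatments, and a logarithmic gap remains between our regret bounds.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica}, 74.
\item Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica}, 89.
\item Brunk, H. D. (1965). Conditional expectation given a $\sigma$-lattice and applications. \emph{Annals of Mathematical Statistics}, 36.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39.
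\item Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica}, 73.
\item Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{Journal of the American Statistical Association}, 118.
\item Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association}, 120.
\item Frandsen, B. R. and Lefgren, L. J. (2021). Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). \emph{Quantitative Economics}, 12.
\item Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. \emph{Review of Economic Studies}, 64.
\item Hess, K., Frauen, D., Melnychuk, V. and Feuerriegel, S. (2026). Efficient and sharp off-policy learning under unobserved confounding. \emph{ICLR}. arXiv:2502.13022.
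\item Jin, Z., Xu, G., Zheng, X. and Zhou, Y. (2025). Policy learning under unobserved confounding: A robust and efficient approach. arXiv:2507.20550.
\item Kallus, N. and Zhou, A. (2021). Minimax-optimal policy learning under unobserved confounding. \emph{Management Science}, 67.
\item Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association}, 114.
\item Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.
\item Manski, C. F. (2009). Diversified treatment under ambiguity. \emph{International Economic Review}, 50.
\item Masten, M. A. and Poirier, A. (2020). Inference on breakdown frontiers. \emph{Quantitative Economics}, 11.
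\item Masten, M. A., Poirier, A. and Ren, M. (2025). A general approach to relaxing unconfoundedness. arXiv:2501.15400.
\item Qi, Y. and Xiong, X. (2026). The missing corner: When sharp causal bounds fail to compose. arXiv:2610.08197.
\item Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.
\item Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association}, 101.
\item van der Vaart, A. W. and Wellner, J. A. (2023). \emph{Weak Convergence and Empirical Processes}, 2nd edition. Springer.
\item Zhang, Y., Xu, W. and Tan, Z. (2025). Distributionally enhanced marginal sensitivity model and bounds. arXiv:2505.13868.
\end{list}}

\appendix
\section{Proofs for Results in the Main Text}

Unless an expectation over $X$ is displayed, the proofs for Section 3 condition on $X=x$.

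\subsection{Proof of Lemma \ref{lem:path}}

\begin{proof}
\textbf{Step 1. The means.} By Bayes' rule and the odds bound, the law of $U$ given $A=0$ has a density in $[\Lambda^{-1},\Lambda]$ with respect to its law given $A=1$. The law of $(Y(1),Y(0))$ given $(U,A)$ does not depend on $A$, so the same density bound holds for $(Y(1),Y(0))$. Hence $\phi,\psi\in\Phi$, and $Y(1)=q_1(S)$ and $Y(0)=q_0(T)$ almost surely in both groups. This gives the first expressions in \eqref{eq:means}.

The second expressions follow by integration by parts. This is valid because $|\phi(s)-s|\le(\Lambda-1)\min\{s,1-s\}$ on $\Phi$, while integrability of $q_a$ implies that $\min\{s,1-s\}q_a(s)$ vanishes at both endpoints and that $\int\min\{s,1-s\}q_a'(s)\,ds<\infty$.

\textbf{Step 2. Rank similarity.} We have $R_1=G_1(S)$ and $R_0=G_0(T)$, where
\[
G_1(s)=es+(1-e)\phi(s),\qquad G_0(t)=e\psi(t)+(1-e)t
\]
are increasing bijections of $[0,1]$. Equating the distribution functions of $R_1$ and $R_0$ given $A=1$ yields $G_1^{-1}=\psi\circ G_0^{-1}$. Equating them given $A=0$ yields $\phi\circ G_1^{-1}=G_0^{-1}$. Thus $\psi\circ\phi$ is the identity.

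\textbf{Step 3. Construction.} Draw $(X,A)$ as under $P$. Let $U$ be uniform on $(0,1)$ if $A=1$, and let it have distribution function $\phi_X$ if $A=0$. Set $Y(1)=q_1(U)$ and $Y(0)=q_0(\phi_X(U))$. Since $\phi_X(U)$ is uniform given $A=0$, this law reproduces $P$. Its odds ratio is $1/\phi_X'(U)\in[\Lambda^{-1},\Lambda]$. Both outcomes are increasing functions of $U$ given $X$, which gives conditional independence and rank invariance. Here $S=U$ and $T=\phi_X(U)$, so the common rank is $eS+(1-e)T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\textbf{Step 1. Means as areas.} For $\phi\in\Phi$, let $D_\phi=\{(s,t)\in\cK:t<\phi(s)\}$. The vertical section of $\cK\setminus D_\phi$ at $s$ has length $\up(s)-\phi(s)$. The horizontal section of $D_\phi$ at $t$ has length $\up(t)-\phi^{-1}(t)$. By \eqref{eq:means},
\[
\mu_1(\phi)=\mu_1^-+\nu_1(\cK\setminus D_\phi),\qquad \mu_0(\phi^{-1})=\mu_0^-+\nu_0(D_\phi).
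\]
Consequently,
\begin{equation}\label{eq:cut}
\begin{aligned}
V_x(p)-\Vlo_x(p)&=\inf_{\phi\in\Phi}\big\{p\,\nu_1(\cK\setminus D_\phi)+(1-p)\,\nu_0(D_\phi)\big\}\\
&=pw_1+\inf_{\phi\in\Phi}\int_{D_\phi}(h-p)\,d\nu .
\end{aligned}
\end{equation}

\textbf{Step 2. Integration over $X$.} By dominated convergence, the objective in \eqref{eq:cut} is continuous in $\phi$ under the uniform norm. The infimum may therefore be taken over a fixed countable dense subset of $\Phi$, and $V_x(p)$ is jointly measurable. It is integrable because $|\mu_a(\phi)|\le\Lambda\int|q_a|$.

Lemma \ref{lem:path}(1) gives $W_\RS(\pi)\ge\E[V_X(\pi(X))]$. Conversely, for $\varepsilon>0$, let $\phi_x$ be the first element of the dense subset that comes within $\varepsilon$ of $V_x(\pi(x))$. Lemma \ref{lem:path}(2) gives a rank invariant law with welfare at most $\E[V_X(\pi(X))]+\varepsilon$. Both rank assumptions thus yield the worst-case welfare $\E[V_X(\pi(X))]$.

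\textbf{Step 3. The sets $D_\phi$ are the lower sets.} Let $\chi(u)=\max\{\Lambda u,u/\Lambda\}$. The order that defines isotonic functions is
\[
(s,t)\preceq(s',t')\iff t'-t\ge\chi(s'-s).
\]
Every $\phi\in\Phi$ satisfies $\phi(s')-\phi(s)\le\chi(s'-s)$. If $(s,t)\preceq(s',t')$ and $t'<\phi(s')$, it follows that $t<\phi(s)$. So $D_\phi$ is a lower set.

Conversely, given a lower set $D\subseteq\cK$, define
\[
\phi(s)=\max\Big\{\lo(s),\ \sup_{(s',t')\in D}\big[t'-\chi(s'-s)\big]\Big\}.
\]
Each function of $s$ on the right has difference quotients in $[\Lambda^{-1},\Lambda]$ and lies below $\up$. Hence $\phi\in\Phi$. If $(s,t)\in D$, then $t\le\phi(s)$. If $(s,t)\in D_\phi$, then $\lo(s)<t<\phi(s)$, so $(s,t)$ precedes a point of $D$ and belongs to $D$. Thus $D$ and $D_\phi$ differ only on the graph of $\phi$, a null set. The last infimum in \eqref{eq:cut} is therefore an infimum over all lower sets.

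\textbf{Step 4. The projection.} The isotonic functions in $L^2(\nu)$ form a convex cone $\mathcal C$. It is closed: along an almost everywhere convergent subsequence, the pointwise upper limit is isotonic, and it is finite everywhere because each point of $\cK$ has sets of positive measure above and below it. So $h^*$ exists, and
\begin{equation}\label{eq:proj1}
\int(h-h^*)g\,d\nu\le0\quad\text{for all }g\in\mathcal C .
\end{equation}
For bounded Lipschitz $\zeta:\mathbb R\to\mathbb R$ and small $\varepsilon$, both $h^*+\varepsilon\zeta(h^*)$ and $h^*-\varepsilon\zeta(h^*)$ are isotonic. Optimality of $h^*$ then gives
\begin{equation}\label{eq:proj2}
\int(h-h^*)\,\zeta(h^*)\,d\nu=0 ,
\end{equation}
and this extends to bounded Borel $\zeta$. In other words, $h^*$ is the conditional expectation of $h$ given $h^*$ under $\nu/w$. Since $0<h<1$, we get $0<h^*<1$ almost everywhere. We also get $\int(1-h^*)\,d\nu=w_1$.

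If $D$ is a lower set, then $-\mathbf 1_D\in\mathcal C$, and \eqref{eq:proj1} yields
\[
\int_D(h-p)\,d\nu\ge\int_D(h^*-p)\,d\nu\ge-\int(p-h^*)_+\,d\nu .
\]
By \eqref{eq:proj2}, both inequalities are equalities for the lower set $D=\{h^*<p\}$. Substituting into \eqref{eq:cut},
\begin{equation}\label{eq:hinge}
V_x(p)-\Vlo_x(p)=pw_1-w\,\E(p-H_x)_+=w\,\E\big[p(1-H_x)-(p-H_x)_+\big].
\end{equation}
The last integrand equals $\min\{p(1-H_x),(1-p)H_x\}$, which proves \eqref{eq:main}. It is zero for $p\in\{0,1\}$ and almost surely positive for $0<p<1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:policy}}

\begin{proof}
By \eqref{eq:hinge}, $V_x(p)=\mu_0^-+p\tau^+-w\,\E(p-H_x)_+$. This function is concave. Its right derivative is $\tau^+-w\Prb(H_x\le p)$ and its left derivative is $\tau^+-w\Prb(H_x<p)$. Because $0<H_x<1$, the slope is $\tau^+$ at $p=0$ and $\tau^-$ at $p=1$. The description of the maximizers follows.

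The smallest maximizer is a measurable function of $x$. Its value is at least $\max\{V_x(0),V_x(1)\}=\max_a\mu_a^-$, with strict inequality when $\tau^-<0<\tau^+$. Finally, $\E[\max_a\mu_a^-(X)]$ equals both $\sup_\pi W_\Lambda(\pi)$ and the supremum of $W_\RS$ over deterministic policies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ceiling}}

\begin{proof}
(1) Where the CATE equals $\tau^+$, the conditional means must be $(\mu_1^+,\mu_0^-)$, so the lottery $p$ has value $\Vlo_x(p)+pw_1$. Where it equals $\tau^-$, the value is $\Vlo_x(p)+(1-p)w_0$. Apply Definition \ref{def:preserve} with $B=\{\pi w_1\le(1-\pi)w_0\}$. For the second inequality, $\min\{pw_1,(1-p)w_0\}$ is largest at $p=w_0/w$.

(2) Since $q_a'\ge1/M_a$, both $p\nu_1$ and $(1-p)\nu_0$ have Lebesgue density at least $\min\{p(1-e)/M_1,(1-p)e/M_0\}$. The claim follows from the first line of \eqref{eq:cut}, as $\cK$ has area $\delta$.

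(3) For uniform outcomes with interval lengths $\sigma_a$, take $M_a=1/\sigma_a$. Then $w_1=\delta(1-e)/M_1$ and $w_0=\delta e/M_0$, so the bound in (2) coincides with the first bound in (1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:share}}

\begin{proof}
Write $k_1=p(1-e)$, $k_0=(1-p)e$ and $r=1/(1+\Lambda)$. By \eqref{eq:means}, a law with curves $(\phi,\psi)$ gives the lottery $p$ the value $\Vup_x(p)-L(\phi,\psi)$, where
\[
L(\phi,\psi)=k_1\int_0^1(\phi(s)-s)\,q_1'(s)\,ds+k_0\int_0^1(\psi(s)-s)\,q_0'(s)\,ds .
\]
Thus $\Vup_x(p)-\Vlo_x(p)=L(\up,\up)$ and $\Vup_x(p)-V_x(p)=\sup_\phi L(\phi,\phi^{-1})$.

\textbf{Step 1. Part (1).} Construct $U$ and $Y(1)$ as in Lemma \ref{lem:path}(2) with $\phi=\up$, but draw $Y(0)$ from $F_0$ independently of $(U,A)$. This law belongs to $\cP(\Lambda)$, has independent potential outcomes, and has means $(\mu_1^-,m_0)$. Exchanging the arms gives the means $(m_1,\mu_0^-)$. The two losses relative to $\Vup_x(p)$ add up to $\Vup_x(p)-\Vlo_x(p)$. Choosing at each $x$ the law with the larger loss proves (1).

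\textbf{Step 2. The constant in (1).} Take no covariates, $e=p=1/2$ and $q_0=q_1=q$. Let $Q$ be any positively quadrant dependent member of $\cP(\Lambda)$, and put
\[
u_1=Q(S\le r)=\frac{r+\phi(r)}2,\qquad u_0=Q(T\le r)=\frac{r+\psi(r)}2,\qquad u=Q(S\le r,T\le r).
\]
Since $\up(r)=1-r$, we have $u_0,u_1\le1/2$. Expanding $(\frac12-u_0)(\frac12-u_1)\ge0$ gives $u\ge u_0u_1\ge(u_0+u_1)/2-1/4$.

Given $(S,T)$, each treatment has probability at least $r$. The event $\{A=1,S\le r\}\cup\{A=0,T\le r\}$ has probability exactly $r$. Using $1-2r=\delta$,
\[
r\ge u+r(u_1-u)+r(u_0-u)=r(u_0+u_1)+\delta u\ge\frac{u_0+u_1}{2}-\frac\delta4 .
\]
Equivalently, $\phi(r)+\psi(r)-2r\le\delta$. Now let $q'$ be a positive probability density on $(0,1)$, and put $\eta=\int|s-r|q'(s)\,ds$. The function $\phi(s)+\psi(s)-2s$ is $2\Lambda$-Lipschitz, so $L(\phi,\psi)\le(\delta+2\Lambda\eta)/4$ for every such $Q$. As $\eta\to0$, we have $L(\up,\up)\to(\up(r)-r)/2=\delta/2$. The share of the penalty removed therefore tends to $1/2$.

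\textbf{Step 3. Part (2) and its constant.} At $p=p^\circ$ we have $k_1\sigma_1=k_0\sigma_0=:k$. Hence
\[
L(\phi,\phi^{-1})=k\int_0^1\{\phi(s)+\phi^{-1}(s)-2s\}\,q'(s)\,ds,\qquad L(\up,\up)=2k\int_0^1\{\up(s)-s\}\,q'(s)\,ds .
\]
Fix $s$, and suppose $\phi(s)=s+v$ with $v\ge0$. Then $\phi^{-1}(s+v)=s$, and the slope bound gives $\phi^{-1}(s)\le s-v/\Lambda$. Therefore
\begin{equation}\label{eq:pointwise}
\phi(s)+\phi^{-1}(s)-2s\le(1-\Lambda^{-1})\{\up(s)-s\}.
\end{equation}
If $\phi(s)<s$, then $\phi^{-1}(s)>s$, and the same argument applies to $\phi^{-1}$. Integrating \eqref{eq:pointwise} proves (2).

For $\phi=\up$ and $s\le r$, both sides of \eqref{eq:pointwise} equal $s(\Lambda-1)^2/\Lambda$. Take $q'=1$ on $(0,r)$ and $q'=\eta$ on $(r,1)$, and let $\eta\to0$. This shows that the constant cannot be reduced.

\textbf{Step 4. Part (3).} The identity map has zero loss. So $V_x(p)=\Vup_x(p)$ if and only if $L(\phi,\phi^{-1})\le0$ for all $\phi\in\Phi$. The condition in (3) is equivalent to $k_1q_1'=k_0q_0'$ almost everywhere together with convexity of $q_0$.

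Suppose the condition holds. Integration by parts and a change of variables give $\int(\phi^{-1}(s)-s)q_0'(s)\,ds=-\int\{q_0(\phi(s))-q_0(s)\}\,ds$. Hence
\[
L(\phi,\phi^{-1})=-k_0\int_0^1\big\{q_0(\phi(s))-q_0(s)-q_0'(s)(\phi(s)-s)\big\}\,ds\le0 .
\]

Conversely, suppose $L(\phi,\phi^{-1})\le0$ on $\Phi$. Let $g$ be smooth with compact support in $(0,1)$. For small $|\varepsilon|$, the map $\phi(s)=s+\varepsilon g(s)$ lies in $\Phi$. Its inverse is the identity off the support of $g$, and equals $s-\varepsilon g+\varepsilon^2gg'+O(|\varepsilon|^3)$ uniformly. Thus
\[
0\ge L(\phi,\phi^{-1})=\varepsilon\int g\,(k_1q_1'-k_0q_0')\,ds-\frac{\varepsilon^2k_0}{2}\int(g^2)''q_0\,ds+O(|\varepsilon|^3).
\]
The linear term must vanish for every $g$, so $k_1q_1'=k_0q_0'$ almost everywhere, and in particular $k_0>0$. The quadratic term then gives $\int(g^2)''q_0\,ds\ge0$ for every $g$. So the convolution of $q_0$ with a mollifier of the form $g^2$ is convex wherever it is defined. These convolutions converge locally uniformly to $q_0$, which is therefore convex.
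\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

\begin{proof}
The weights in the first expressions of \eqref{eq:means} are at most $\Lambda$. Also, $\int q_a$ and $\int q_a\phi'$ both lie in $[0,1]$ for $\phi\in\Phi$. Replacing first $\widehat q_a$ by $q_a$ and then $\widehat e$ by $e$, we get
\[
\sup_p|\widehat V_i(p)-V_{X_i}(p)|\le|\widehat e(X_i)-e(X_i)|+\Lambda\max_a\int_0^1|\widehat q_a(s\mid X_i)-q_a(s\mid X_i)|\,ds .
\]
By cross-fitting, the right side has expectation at most $r_n$. Since $\widehat\pi$ maximizes the estimated criterion,
\[
\E[\Reg_\RS(\widehat\pi)]\le2r_n+2\,\E\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^nV_{X_i}(\pi(X_i))-W_\RS(\pi)\Big| .
\]
The map $p\mapsto V_x(p)$ is $[0,1]$-valued and $1$-Lipschitz. So the class $\{x\mapsto V_x(\pi(x))\}$ has $L^2$ covering numbers no larger than those of $\Pi$. Their logarithms at radius $\varepsilon\le1$ are at most a constant times $\VC(\Pi)\log(2/\varepsilon)$, uniformly over probability measures. The expected supremum is at most a constant times $n^{-1/2}$ times the uniform entropy integral, and hence is $O(\sqrt{\VC(\Pi)/n})$. The last two facts are Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (2023).
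\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By \eqref{eq:two}, the best constant lottery is a median of $e(X)$. We construct two priors that place this median on opposite sides of $1/2$ and generate almost the same data.

\begin{proof}
\textbf{Step 1. A distribution with a large atom and vanishing odd moments.} Let $\ell=\lceil\log n\rceil$ and $z=\sin(1/(3\ell))$, so that $z\ge1/(4\ell)$. Let $\vartheta$ be an odd polynomial of degree at most $\ell$, with maximum modulus $\|\vartheta\|$ on $[-1,1]$. Then $\vartheta(\sin u)$ is a trigonometric polynomial of degree at most $\ell$ that vanishes at zero. Bernstein's inequality bounds its derivative by $\ell\|\vartheta\|$. Hence
\[
-3\vartheta(z)\le\|\vartheta\|=\max_{[-1,1]}\vartheta .
\]
By the separating hyperplane theorem, the vector $(-3z^k)_k$, indexed by odd $k\le\ell$, lies in the convex hull of the compact curve $\{(\xi^k)_k:\xi\in[-1,1]\}$. So it is the vector of odd moments of a finitely supported distribution $\gamma'$ on $[-1,1]$. Let $\gamma$ be the mixture that puts weight $3/4$ on the point $z$ and weight $1/4$ on $\gamma'$. All odd moments of $\gamma$ up to order $\ell$ vanish.

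\textbf{Step 2. The prior.} Fix a smooth function $g$ with compact support in $(0,1)^d$, with $0\le g\le1$ and $\int g\ge19/20$. Put
\[
J=\big\lceil(2000\,n/z)^{1/(2\beta+d)}\big\rceil,\qquad N=J^d,\qquad \varepsilon=c_0J^{-\beta},\qquad \lambda=\frac{n\varepsilon^2}{N}.
\]
Divide $[0,1]^d$ into $N$ equal cubes, and let $g_j$ be $g$ rescaled to cube $j$. Draw a uniform sign $\omega$ and, independently, i.i.d.\ variables $\xi_1,\dots,\xi_N\sim\gamma$. Set
\[
e(x)=\frac12\Big\{1+\omega\varepsilon\sum_{j=1}^N\xi_jg_j(x)\Big\}.
\]
For a small enough $c_0\le1/2$ depending only on $\beta$ and $d$, every such $e$ defines a member of $\mathcal M_\beta$. Note that $\lambda\le z/2000$. The outcomes carry no information, so we treat them as part of the rule's independent randomization. Let $\mathcal D$ denote the data together with that randomization.

\textbf{Step 3. The sign cannot be detected.} Condition on $X_1,\dots,X_n$, and let $I_j$ index the observations in cube $j$. Given $\omega$, the treatments in different cubes are independent. With $B_i=2A_i-1$, their density in cube $j$ relative to fair coin flips is
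\[
\int\prod_{i\in I_j}\{1+\omega\varepsilon\xi g_j(X_i)B_i\}\,d\gamma(\xi)=\sum_{I\subseteq I_j}(\omega\varepsilon)^{|I|}\Big(\int\xi^{|I|}d\gamma\Big)\prod_{i\in I}g_j(X_i)B_i .
\]
The densities for $\omega=1$ and $\omega=-1$ differ only in terms with $|I|>\ell$. The products $\prod_{i\in I}B_i$ are orthonormal under fair coin flips. So the total variation distance in cube $j$ is at most $\{\sum_{k>\ell}\binom{|I_j|}{k}\varepsilon^{2k}\}^{1/2}$.

Now $\E\binom{|I_j|}{k}=\binom nkN^{-k}\le(n/N)^k$. Sum over cubes and apply Jensen's inequality. The total variation distance between the laws of $\mathcal D$ given $\omega=1$ and given $\omega=-1$ is at most
\[
N\Big(\sum_{k>\ell}\lambda^k\Big)^{1/2}\le N\lambda^{\ell/2}\le Nn^{-3}.
\]
Since $N\le2^d\cdot8000\,n\ell$, this is at most $1/2$ for $n\ge n_0$.

\textbf{Step 4. Individual cubes reveal little.} Let $\rho_j=\Prb(\xi_j=z\mid\mathcal D,\omega)$, whose mean is $\gamma(\{z\})\ge3/4$. Write $\mathcal I$ for mutual information and $\xi_{-j}$ for the other coordinates. Pinsker's inequality and the independence of the $\xi_j$ give
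\[
2\operatorname{Var}(\rho_j)\le\mathcal I(\xi_j;\mathcal D\mid\omega)\le\mathcal I(\xi_j;\mathcal D\mid\omega,\xi_{-j})\le\lambda .
\]
For the last inequality, bound the information by the average Kullback--Leibler divergence from the law with $\xi_j$ replaced by $0$. For one observation this divergence is at most the $\chi^2$ divergence, which is at most $\varepsilon^2/N$. Chebyshev's inequality now gives $\Prb(\rho_j<5/8)\le32\lambda$.

\textbf{Step 5. The Bayes regret.} The constant policy $p_\omega=(1+\omega\varepsilon z)/2$ belongs to $\Pi$. By \eqref{eq:two},
\[
\Reg_\RS(\widetilde\pi)\ge\frac\delta2\int_{[0,1]^d}\big\{|\widetilde\pi(x)-e(x)|-|p_\omega-e(x)|\big\}\,dx .
\]
Fix $x$ in cube $j$. Let $b=g_j(x)$, and let $v$ be $(2\widetilde\pi(x)-1)/\varepsilon$ clipped to $[-1,1]$. Clipping can only reduce the distance to $\omega\xi_jb$. By the triangle inequality,
\begin{align*}
\frac2\varepsilon\big\{|\widetilde\pi(x)-e(x)|-|p_\omega-e(x)|\big\}
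&\ge|v-\omega\xi_jb|-|\omega zb-\omega\xi_jb|-z(1-b)\\
&\ge\big(2\cdot\mathbf 1\{\xi_j=z\}-1\big)\,|v-\omega zb|-z(1-b).
\end{align*}
Conditioning on $(\mathcal D,\omega)$ replaces the indicator by $\rho_j$. Since $|v-\omega zb|\le2$,
\[
(2\rho_j-1)\,|v-\omega zb|\ge\tfrac14|v-\omega zb|-\tfrac52\,\mathbf 1\{\rho_j<5/8\}.
\]
The variable $v$ is a function of $\mathcal D$, and $|v-zb|+|v+zb|\ge2zb$. Step 3 therefore gives $\E|v-\omega zb|\ge zb/2$. Combining this with Step 4 and integrating over $x$,
\[
\E[\Reg_\RS(\widetilde\pi)]\ge\frac{\delta\varepsilon}{4}\Big(\frac z8\cdot\frac{19}{20}-80\lambda-\frac z{20}\Big)\ge\frac{\delta\varepsilon z}{160},
\]
where the expectation includes the prior. The supremum over $\mathcal M_\beta$ is at least this average. Finally, $z$ is of order $1/\log n$, $\varepsilon$ is of order $(n\log n)^{-\beta/(2\beta+d)}$, and $\beta/(2\beta+d)<1/2$. The stated bound follows.
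\end{proof}

\end{document}
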